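\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\bE}{\mathbf E}
\newcommand{\C}{\mathbb C}
\newcommand{\hh}{\mathfrak h}
\newcommand{\kk}{\mathfrak k}
\newcommand{\D}{\mathsf D}
\newcommand{\nn}{\mathsf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

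\title{A Square-Root Law for the Quantum Filter of Decaying Ising Spins\\ Beyond the Mean-Field Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the conditional state of $N$ individually monitored particles depends on the strength of their interaction once the mean-field normalisation is dropped. We answer the question for one model: two-level atoms with a uniform Ising coupling $g$ per pair, each decaying at unit rate into its own perfect homodyne detector, all started in the same superposition of the two levels. Fix a time $t>0$ and $\delta\in(0,1)$, and let $J_0/N\le g\le N^{1-\delta}$ with $J_0$ a large constant. Then the number of excitations above the best product state, and the entanglement entropy of half of the atoms, both have expectation of exact order $\sqrt{gN}$. Fixed marginals therefore remain close to pure product states for couplings almost $N^2$ times the mean-field one, although filters built on the deterministic Hartree--Lindblad mean fail from $g=N^{-1/2}$ on. The correct mean field is demodulated from the sum of the measurement records. The entropy realises every power $N^\alpha$, $0<\alpha<1$, whereas photon counting for the same master equation never produces more than $\log(N+1)$. Couplings of order $N$ and larger are not treated.
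\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The problem}

Let $N$ quantum particles interact through $\sum_jH_j+N^{-1}\sum_{i<j}A_{ij}$, and let each be observed by its own homodyne detector. Kolokoltsov \cite{Kol21,Kol26} proved that the marginals of the conditional state are close to products of one-particle filters moving in a deterministic mean field. Extensions to infinite dimension, and to mixed states and inefficient detection, are in \cite{BGH,Guo}. For pure product data the conditional state is a vector $\Psi_t$, and the error is measured by Pickl's excitation number \cite{Pickl}
\begin{equation}\label{eq:Nex}
\widehat{\mathcal N}=\sum_{j=1}^Nq_j,\qquad q_j=1-|\phi_j\rangle\langle\phi_j|\ \text{ on slot }j,
\end{equation}
where the $\phi_j$ are the one-particle filters. Kar \cite[Thm.~7.1]{Kar} showed that its mean is bounded uniformly in $N$, by a constant exponential in $\|A\|t$, and based a fluctuation theory on this bound.

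Two observations in \cite{Kar} suggest a further question. First, $\Psi_t$ is permutation symmetric only in law. The logarithmic bound on entanglement that holds in the symmetric subspace is therefore lost as soon as the detectors are switched on. Second, the empirical field felt by a particle has a martingale part, so it is as rough as a Brownian path. At the mean-field scaling neither fact affects the order of the excitation number. We ask what they do when the coupling is increased:

\begin{quote}
How many excitations, and how much entanglement, does the conditional state carry as a function of the interaction strength? Is the factor $N^{-1}$ needed for the state to be nearly a product, or only for the mean field to be deterministic?
\end{quote}

We take two-level atoms with spontaneous emission and an Ising interaction,
\begin{equation}\label{eq:model}
L=|0\rangle\langle1|,\qquad \nn=|1\rangle\langle1|,\qquad H_N=h\sum_j\nn_j+g\sum_{i<j}\nn_i\nn_j,\qquad \Psi_0=\big(a|0\rangle+b|1\rangle\big)^{\otimes N},
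\end{equation}
with $ab\ne0$. This is the filter of \cite{Kar} with $A=gN\,\nn\otimes\nn$.

\subsection{What the answer is}

Let $\X_t$ be the minimum of $\langle\Psi_t,\widehat{\mathcal N}\Psi_t\rangle$ over all unit vectors $\phi_1,\dots,\phi_N$, and let $S_t$ be the entanglement entropy of $\lfloor N/2\rfloor$ of the atoms. Fix $t>0$ and $\delta\in(0,1)$. Theorem \ref{thm:main} states that for the model \eqref{eq:model}, with $J_0$ a large constant,
\begin{equation}\label{eq:law}
\E\,\X_t\asymp\sqrt{gN},\qquad \E\,S_t\asymp\sqrt{gN},\qquad\text{uniformly for }\ \frac{J_0}N\le g\le N^{1-\delta}.
\end{equation}
The expectation is under the physical law of the records. There are three consequences.

\emph{Product structure outlives the deterministic mean field.} The reference filters of \cite{Kol21,Kar} leave of order $N$ excitations once $g\ge N^{-1/2}$ (Proposition \ref{prop:why}). Nevertheless each atom is within $O((g/N)^{1/4})$ of a pure state in expected trace distance. That state is an explicit function of the atom's own record and of the aggregate record $\sum_kY_k$. An aggregate of the noises cannot drive the reference filter \cite[Prop.~3.5]{Kar}; here the aggregate record supplies its mean field.

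\emph{The dependence on the coupling at the mean-field scaling.} For $g=J/N$ with $J$ large, both quantities are of order $\sqrt J$.

\emph{Every exponent between area law and volume law.} For $g=N^{2\alpha-1}$, $0<\alpha<1$, the entropy is of order $N^\alpha$. The unnormalised interaction $g=1$ gives $\sqrt N$. For the closed system, or with the homodyne detectors replaced by photon counters, it is at most $\log(N+1)$.

The results of \cite{Kol21,Kol26,BGH,Guo,Kar} allow general operators, but they concern $g\asymp N^{-1}$. The master equation for \eqref{eq:model} was solved in \cite{FHBR} by means of jump trajectories, and our Lemma \ref{lem:exact} is the homodyne form of that representation. That trajectory entanglement depends on the detection scheme is well known \cite{NC,VP,PRR}. Monitored long-range systems have been studied numerically and by spin-wave expansions \cite{LDTF,Del}, and power-law entanglement was found for spacetime duals of random circuits in \cite{IRK}. We know of no earlier derivation of \eqref{eq:law}, rigorous or otherwise.

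\subsection{Method}

An excited atom accumulates the phase $g\int n(s)\,ds$, where $n(s)$ counts the other excited atoms. Since $n$ fluctuates like $\sqrt N$ times a Brownian motion, in a time $\tau$ this phase acquires an unpredictable part of size $g\sqrt N\,\tau^{3/2}$. In the same time $N$ detectors resolve a phase to within $(N\tau)^{-1/2}$. The two agree at $\tau=(gN)^{-1/2}$, and \eqref{eq:law} counts the windows of this length. The same balance governs the tracking of a classical phase by coherent light \cite{BHW}.

Here the phase is an operator that does not commute with the records. We show that it nevertheless acts on the state like a unimodular function of the aggregate record. The carrier frequency is found by maximising a periodogram, as in \cite{RB}. This gives the upper bound on $\X_t$. The upper bound on $S_t$ comes from coding the phase with a bounded mean number of bits per window.

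For the lower bounds we use the chain rule behind correlation rounding \cite{RT,BH} in the opposite direction: pair correlations that survive further measurements add up to mutual information. An atom that is still excited has emitted nothing, so its record is pure noise. The records of two atoms in the ground state are negatively correlated in each window, through the twisting term that also produces spin squeezing \cite{KU}. Together these two facts keep a $2\times2$ determinant away from zero.

\subsection{Contents}

Section \ref{sec:model} solves the linear filtering equation. Section \ref{sec:demod} demodulates the aggregate record. Sections \ref{sec:upper} and \ref{sec:lower} contain the estimates from above and from below. They are assembled in Section \ref{sec:main}, and Section \ref{sec:status} lists what remains open.

\section{The model, notation, and the exact solution}\label{sec:model}

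\subsection{The $N$-particle dynamics}

Let $Y=(Y_1,\dots,Y_N)$ be a Brownian motion under the Wiener measure $\W$, and let
\begin{equation}\label{eq:linear}
d\chi_s=-\Big(iH_N+\frac12\sum_j\nn_j\Big)\chi_s\,ds+\sum_jL_j\chi_s\,dY_j(s),\qquad\chi_0=\Psi_0 .
\end{equation}
The physical law of the records on $[0,t]$ is $d\PP=\|\chi_t\|^2d\W$, and $\E$ denotes its expectation. The conditional state is $\Psi_t=\chi_t/\|\chi_t\|$. This is the standard linear form of the Belavkin equation \cite{BG}, \cite[\S1.3]{Kol26}. Its law is invariant under simultaneous permutations of atoms and records.

For $V\subseteq\{1,\dots,N\}$ let $\Gamma^{(V)}_t$ be the reduced state of $\Psi_t$ on $V$, and $S_t(V)$ its von Neumann entropy. Thus $\X_t=\sum_j(1-\lambda_{\max}(\Gamma^{(j)}_t))$.

\begin{assumption}[Standing hypotheses]\label{ass}
The data are \eqref{eq:model}, with $h\in\mathbb R$, $a>0$, $b\ne0$ and $a^2+|b|^2=1$. The numbers $t>0$ and $\delta\in(0,1)$ are fixed, and $J_0/N\le g\le N^{1-\delta}$, where $J_0=J_0(t,\delta,h,a,b)$ is sufficiently large.
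\end{assumption}

\subsection{Notation and standard inequalities}

Set
\begin{equation}\label{eq:scales}
m=\sqrt{gN},\quad \tau=\frac1m,\quad \eps=\sqrt{\frac mN},\qquad\text{so that}\qquad g\tau=\frac1{N\tau}=g^2N\tau^3=\eps^2 .
\end{equation}
Then $N^{-1/2}\le\eps\le N^{-\delta/4}$. Taking $J_0$ large makes $m$ and $N$ large and $\eps$ small. Constants $c,C>0$ depend only on $t,\delta,h,a,b$ and on any displayed index. We put $p_*=|b|^2e^{-t}$, $\sgn z=z/|z|$ and $\sgn0=1$. The following facts are quoted.

\begin{enumerate}
\item[(F1)] \cite{Ros} For independent centred $X_j$ and $k\ge2$,
$\|\sum X_j\|_{L^k}\le C_k\big[(\sum\|X_j\|_{L^2}^2)^{1/2}+(\sum\|X_j\|_{L^k}^k)^{1/k}\big]$.
\item[(F2)] \cite{Jan} If $X$ lies in the sum of the Wiener chaoses of order at most two, then $\|X\|_{L^k}\le(k-1)\|X\|_{L^2}$ for $k\ge2$.
\item[(F3)] \cite{DSC} If $\mathsf Q$ is a product measure on $\{0,1\}^N$ whose one-site weights lie in $[\frac14,\frac34]$, then $\operatorname{Ent}_{\mathsf Q}(f^2)\le3\sum_j\int\operatorname{Var}_j(f)\,d\mathsf Q$, where $\operatorname{Var}_j$ is the variance in coordinate $j$.
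\item[(F4)] \cite{OP,Hol} The entropy $S$ is concave, and $S(\sum p_i\rho_i)\le H(p)+\sum p_iS(\rho_i)$, with $H$ the Shannon entropy. It is at most the Shannon entropy of the diagonal in any orthonormal basis. The mutual information between measurements on the two parts of a pure state is at most its entanglement entropy.
\end{enumerate}

\subsection{Decay times}

Let $\kk$ be the space of square-integrable $\C^2$-valued Wiener functionals of one record on $[0,t]$. Then $\chi_t$ is a unit vector of $\kk^{\otimes N}$. Let $\mu=\delta_0+dr+\delta_t$ on $[0,t]$. We regard $\hh=L^2(\mu)$ as a subspace of $\kk$ through the isometry
\[
v\longmapsto\Big(v(0)+\int_0^tv(r)\,dY(r)\Big)|0\rangle+v(t)|1\rangle .
\]
Define the unit vector $\varphi\in\hh$ by $\varphi(0)=a$ and $\varphi(r)=be^{-(1/2+ih)r}$ for $0<r\le t$.

\begin{lemma}[Exact solution]\label{lem:exact}
The vector $\chi_t$ belongs to $\hh^{\otimes N}$ and equals
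\[
\Phi_N(x)=\prod_{j}\varphi(x_j)\,\exp\Big(-ig\sum_{i<j}x_i\wedge x_j\Big).
\]
\end{lemma}

\begin{proof}
Iterate Duhamel's formula around the drift of \eqref{eq:linear}, which is diagonal. The series is finite, since no atom can be lowered twice. In each term atom $j$ starts in $|0\rangle$ (put $x_j=0$), is lowered at a time $x_j\in(0,t)$, or is still in $|1\rangle$ at time $t$ (put $x_j=t$). In all three cases it is excited for a time $x_j$, and atoms $i,j$ are both excited for a time $x_i\wedge x_j$. The initial amplitudes and the drift give the stated kernel.
\end{proof}

We shall single out one or two atoms. Let $M\in\{N-1,N-2\}$ be the number of the others, and set
\[
\Phi=\Phi_M,\qquad u_r=\exp\Big(-ig\sum_jx_j\wedge r\Big),\qquad n(s)=\#\{j:x_j\ge s\},\qquad M_0=\#\{j:x_j=0\},
\]
with $j$ running over those $M$ atoms. For $M=N-1$ and $M=N-2$ respectively,
\begin{equation}\label{eq:peel}
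\Phi_N(r,\cdot)=\varphi(r)\,u_r\Phi,\qquad \Phi_N(r,r',\cdot)=\varphi(r)\varphi(r')\,e^{-ig\,r\wedge r'}u_ru_{r'}\Phi .
\end{equation}
Under $|\Phi|^2\mu^{\otimes M}$ the $x_j$ are independent with law $|\varphi|^2\mu$, whose density on $(0,t)$ is at most one. We write $\bE$ for expectation over such variables and $\|\cdot\|_{(k)}$ for the corresponding $L^k$ norm.

A \emph{dressed vector} is a unimodular constant multiple $F$ of $u_{r_1}\cdots u_{r_\ell}\Phi$. We attach to it the function $\beta_F(r)=g\sum_ir\wedge r_i$. Note that $|F|=|\Phi|$. Constants may depend on $\ell$, which never exceeds three in the applications.

\subsection{The aggregate record as an operator}

Functions of the records act on $\kk^{\otimes M}$ by multiplication. In general they do not commute with functions of $x$, so the order of factors below matters.

For a bounded complex function $f$ on $(0,t)$ put $Y_j(f)=\int f\,dY_j$. Then $Y_j(f)=\D_j(f)+\D_j(\bar f)^*$, where $\D_j(f)$ is the annihilation operator of the $j$th record, taken linear in $f$. Set
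\[
\D(f)=\frac1{aM}\sum_j\D_j(f),\qquad Z(f)=\frac1{aM}\sum_jY_j(f)=\D(f)+\D(\bar f)^* .
\]
For vectors $G$ with a finite chaos expansion, the commutation relation gives
\begin{equation}\label{eq:ccr}
\|\D(f)^*G\|^2=\|\D(f)G\|^2+\frac{\|f\|_2^2}{a^2M}\,\|G\|^2 .
\end{equation}

\begin{lemma}[Action on dressed vectors]\label{lem:contract}
\begin{enumerate}
\item[(i)] If $F$ is dressed and $(M_0)_k$ denotes the falling factorial, then
\[
\D(f)^kF=\frac{(M_0)_k}{(a^2M)^k}\bigg[\int_{(0,t)^k}\prod_{i\le k}f(r_i)\varphi(r_i)e^{-i\beta_F(r_i)}u_{r_i}\prod_{i<j}e^{-ig\,r_i\wedge r_j}\,dr\bigg]F .
\]
\item[(ii)] For $0<s\le t$, multiplication by $n(s)$ extends to a self-adjoint operator on $\kk^{\otimes M}$ with spectrum in $\{0,\dots,M\}$. It commutes with functions of the records up to time $s$, and with $\D(f)$ and $\D(f)^*$ for $f$ supported in $[0,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
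(i) On $\hh^{\otimes M}$ we have $(\D_j(f)F)(x)=\one_{x_j=0}\int f(r)F(x)|_{x_j=r}\,dr$, and $\D_j(f)^2=0$. So $\D(f)^k$ is a sum over the ordered $k$-tuples of distinct labels with $x_j=0$. Moving these coordinates from $0$ to $r_1,\dots,r_k$ multiplies $F$ by $a^{-k}\prod_i\varphi(r_i)e^{-i\beta_F(r_i)}u_{r_i}\prod_{i<j}e^{-ig\,r_i\wedge r_j}$.

(ii) Write $\kk$ as the tensor product of the functionals of the increments before $s$ and the $\C^2$-valued functionals of the increments after $s$. In the second factor take the projection onto the orthogonal complement of the constant functional $|0\rangle$. On $\hh$ it acts as $\one_{x\ge s}$. The sum of these projections over the atoms is the required extension.
\end{proof}

\subsection{Why a new reference is needed}

\begin{proposition}[Deterministic mean field; symmetric evolutions]\label{prop:why}
\begin{enumerate}
\item[(i)] Let $\eta$ solve the Hartree--Lindblad equation with Hamiltonian $(h+gN\Tr(\nn\eta))\nn$, jump operator $L$ and the initial state of one atom. Let $\gamma$ be any random rank-one projection with $\E\gamma=\eta_t$, coupled in any way to $\Psi_t$. If $g\ge N^{-1/2}$, then $\E[1-\Tr(\gamma\Gamma^{(1)}_t)]\ge c$.
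\item[(ii)] For the closed system, and for the photon-counting unravelling with jump operators $L_j$, the entanglement entropy of every set of atoms is at most $\log(N+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The Hartree Hamiltonian is diagonal, so $|\langle1|\eta_t|0\rangle|=a\sqrt{p_*}$. By \eqref{eq:peel}, $\langle1|\E\Gamma_t^{(1)}|0\rangle=a\varphi(t)\bE u_t$. The law of $x_1$ has an absolutely continuous part, so
\[
|\bE u_t|=|\bE e^{-igx_1}|^{N-1}\le e^{-cN\min(g^2,1)}\le e^{-c}.
\]
Hence $\E\|\Gamma_t^{(1)}-\gamma\|_1\ge c$. Now use the inequality
\begin{equation}\label{eq:fvdg}
\|\rho-\gamma\|_1^2\le4\big(1-\Tr(\gamma\rho)\big),
\end{equation}
valid for a state $\rho$ and a rank-one projection $\gamma$.

(ii) The atoms whose counters have clicked are in $|0\rangle$, and the others are in a permutation-symmetric vector. Such a vector has Schmidt rank at most $N+1$.
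\end{proof}

\section{Demodulation of the aggregate record}\label{sec:demod}

In this section $s\in[\tau,t]$ and $n=n(s)$. The \emph{window} $[s-\tau,s]$ is parametrised by $r=s-\tau y$, $0<y<1$. All estimates are uniform in $s$, and all constructions are measurable in $s$.

\subsection{The phase in one window}

By definition of $u_r$,
\[
u_r=u_s\,e^{i\eps^2ny+i\zeta(y)},\qquad \zeta(y)=g\sum_{j:\,x_j<s}(x_j-r)_+ .
\]
The function $\bE\zeta$ vanishes at $0$ together with its derivative, and its second derivative is $gM\tau^2|\varphi(r)|^2\le1$. Put $\xi=\zeta-\bE\zeta$. The contribution of one atom to $\zeta(y)$ is at most $\eps^2y$, and it is nonzero with probability at most $\tau y$. So (F1) gives, for $k\ge2$,
\begin{equation}\label{eq:xi}
\|\xi(y)\|_{(k)}\le C_k\big(\eps y^{3/2}+\eps^{2-2/k}\big).
\end{equation}
Since $M_0$ is binomial and $N^{-1/2}\le\eps$, it follows that
\begin{equation}\label{eq:R}
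R:=\eps+\int_0^1|\xi|\,dy+\Big|\frac{M_0}{a^2M}-1\Big|\qquad\text{satisfies}\qquad\|R\|_{(k)}\le C_k\eps .
\end{equation}

Let $\nu\in[p_*N/2,N]$ be a trial value of $n$. Define
\[
\psi_\nu(y)=\varphi(r)\,e^{i\eps^2\nu y+i\bE\zeta(y)},\qquad \omega_\nu=\psi_\nu/\overline{\psi_\nu} .
\]
Then $\omega_\nu$ is $e^{2i\eps^2\nu y}$ times a unimodular function bounded in $C^2$, and $2\eps^2\nu\ge p_*m$. For a bounded profile $\kappa$ on $[0,1]$, let $f[\kappa,\nu](r)=\kappa(y)/(\tau\psi_\nu(y))$ in the window and $0$ outside. Put
\[
\cA(f)=\int f(r)\varphi(r)u_r\,dr,
\]
a function of $x$. For $f=f[\kappa,\nu]$,
\begin{equation}\label{eq:Aformula}
\cA(f)=u_s\int_0^1\kappa\,e^{i\eps^2(n-\nu)y+i\xi}\,dy,\qquad
\cA(\bar f)=u_s\int_0^1\bar\kappa\,\omega_\nu\,e^{i\eps^2(n-\nu)y+i\xi}\,dy .
\end{equation}
The second integral matters because the records are real and so contain the mirror frequency. Set
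\[
d=\eps^{-5/3},\qquad w_\nu=\one\{|n-\nu|\le2d\}.
\]

\begin{lemma}[Removal of the mirror frequency]\label{lem:profile}
Let $\kappa$ be smooth, with $\int\kappa y^j\,dy=0$ for $j=1,2,3$. For each $\nu$ there is a profile $\kappa^\nu$ with $\|\kappa^\nu-\kappa\|_\infty\le C_\kappa/m$ such that $f=f[\kappa^\nu,\nu]$ satisfies, on $\{w_\nu=1\}$,
\[
\Big|\cA(f)-u_s\int\kappa\Big|+|\cA(\bar f)|\le2\int_0^1\Big(|\kappa|+\frac{C_\kappa}m\Big)|\xi|\,dy+C_\kappa\eps^{4/3}.
\]
\end{lemma}

\begin{proof}
Consider the eight functions $y^j$ and $\omega_\nu y^j$, $0\le j\le3$. By integration by parts, their Gram matrix is within $O(1/m)$ of the direct sum of two copies of the Gram matrix of the monomials. Its inverse is therefore bounded. Also $|\int\bar\kappa\omega_\nu y^j|\le C_\kappa/m$. Adding to $\kappa$ a combination of the eight functions with coefficients at most $C_\kappa/m$, we obtain $\kappa^\nu$ with
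\[
\int\kappa^\nu y^j=\int\kappa y^j,\qquad\int\overline{\kappa^\nu}\,\omega_\nu y^j=0\qquad(0\le j\le3).
\]
In \eqref{eq:Aformula} replace $e^{i\xi}$ by $1$ and expand the other exponential to third order. The remainder is $O(\eps^{4/3})$ because $\eps^2|n-\nu|\le2\eps^{1/3}$.
\end{proof}

\subsection{A known carrier}

Fix a profile $\kappa_0$ as in Lemma \ref{lem:profile} with $\int\kappa_0=1$. Put $f_\nu=f[\kappa_0^\nu,\nu]$ and $Z_\nu=Z(f_\nu)$. Then
\begin{equation}\label{eq:fnu}
|\cA(f_\nu)-u_s|+|\cA(\bar f_\nu)|\le CR\qquad\text{on }\{w_\nu=1\}.
\end{equation}
Two facts are used repeatedly. If $f$ is supported in the window and $\|f\|_\infty\le C/\tau$, the coefficient in \eqref{eq:ccr} is $O(\eps^2)$. And $\beta_F$ varies by $O(\eps^2)$ over the window.

\begin{lemma}[Reading the phase]\label{lem:known}
Let $F$ be dressed, $F'=e^{-i\beta_F(s)}u_sF$, and let $w\le w_\nu$ be a spectral projection of $n$. Then
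\[
\big\|w\big(F'-\sgn(Z_\nu)F\big)\big\|^2+\big\|(|Z_\nu|-1)wF\big\|^2\le C\,\bE[wR^2].
\]
\end{lemma}

\begin{proof}
Write $f=f_\nu$ and $Z=Z_\nu$. Lemma \ref{lem:contract}(i), applied to the dressed vectors $F$ and $F'$, gives
\[
\D(f)F=QF',\qquad|\D(f)F'|=\big(|Q|+O(\eps^2)\big)|\Phi|,\qquad Q=\frac{M_0}{a^2M}\,\bar u_s\cA(f)+O(\eps^2).
\]
The function $Q$ is bounded. On $\{w=1\}$, \eqref{eq:fnu} gives $|Q-1|\le CR$ and $|\D(\bar f)F|+|\D(\bar f)F'|\le CR|\Phi|$. The projection $w$ commutes with these annihilation operators and their adjoints. Hence, by \eqref{eq:ccr}, the vector $e_1=w(F'-ZF)$ satisfies $\|e_1\|^2\le C\bE[wR^2]$.

Next, again by \eqref{eq:ccr},
\begin{align*}
\|\D(f)^*wF'-wF\|^2&=\|\D(f)wF'\|^2-2\operatorname{Re}\langle wF',\D(f)wF\rangle+\big(1+O(\eps^2)\big)\bE w\\
&=\bE\big[w\big(|Q-1|^2+O(\eps^2)\big)\big].
\end{align*}
Since $\bar Z=\D(\bar f)+\D(f)^*$, the vector $e_2=w(F-\bar ZF')$ obeys the same bound as $e_1$. The lemma now follows from the identities
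\[
(1+|Z|)\,w\big(F'-\sgn(Z)F\big)=e_1-\sgn(Z)e_2,\qquad (Z-\sgn Z)wF=w\big(F'-\sgn(Z)F\big)-e_1.\qedhere
\]
\end{proof}

\subsection{Finding the carrier}

\begin{lemma}[Statistics without signal]\label{lem:null}
Let $f$ be supported in the window, with $\|f\|_\infty\le C/\tau$. Let $w$ be a spectral projection of $n$ such that $|\cA(f)|+|\cA(\bar f)|\le CR$ on $\{w=1\}$. Then for every dressed $F$ and every integer $k\ge1$,
\[
\big\||Z(f)|^kwF\big\|\le C_k\eps^k .
\]
\end{lemma}

\begin{proof}
The real and imaginary parts of $f$ satisfy the same hypotheses, so assume $f$ is real. Then $\D(f)$ is $O(\eps)$ times the annihilation operator of one oscillator, and $Z(f)=\D(f)+\D(f)^*$. Expanding in number states and using $(j+1)^k\le C_k((j)_k+1)$ gives
\[
\|Z(f)^kwF\|\le C_k\big(\|w\D(f)^kF\|+\eps^k\big).
\]
In Lemma \ref{lem:contract}(i) write $e^{-ig\,r_i\wedge r_j}=e^{-igs}(1+\theta_{ij})$, where $|\theta_{ij}|\le\eps^2$. Expand the product as a sum over graphs on $\{1,\dots,k\}$. On $\{w=1\}$ each isolated vertex contributes a factor of modulus at most $|\cA(f)|+C\eps^2\le CR$. A graph with $v$ isolated vertices has at least $(k-v)/2$ edges, so it contributes at most $C_kR^v\eps^{k-v}\le C_kR^k$. Apply \eqref{eq:R}.
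\end{proof}

Let $\Lambda=\{p_*N/2+jd:\ j=0,1,\dots\}\cap[0,N]$. Then $|\Lambda|\le N$ and $\sum_{\nu\in\Lambda}w_\nu\le5$.

\begin{proposition}[Reading the population]\label{prop:readout}
There are disjoint events $E_\nu$, $\nu\in\Lambda$, determined by the increments of the sum of the $M$ records in the window, such that for $E=\bigcup_\nu E_\nu$ and every dressed $F$,
\begin{equation}\label{eq:readout}
\|\one_{E^c}F\|\le C\eps,\qquad\sum_{\nu\in\Lambda}\|\one_{E_\nu}(1-w_\nu)F\|^2\le CN^{-10}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:contract}(ii), $n$ and the records up to time $s$ have a joint distribution in the state $F$. Probabilities in this proof refer to it. The variable $n$ is binomial with mean at least $p_*M$.

\emph{The case $m\le N^{1/4}$.} Here $d\ge N^{5/8}$. Choose $\nu\in\Lambda$ within $d$ of $\bE n$, let $E_\nu$ be the sure event, and let the other events be empty. Hoeffding's inequality gives \eqref{eq:readout}.

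\emph{The case $m>N^{1/4}$.} Here $m^{-2}\le\eps$. Fix a probability density $\kappa_1\in C_c^\infty(0,1)$ and put $\hat\kappa_1(v)=\int\kappa_1e^{ivy}dy$. Then $1-|\hat\kappa_1(v)|\ge c\min(v^2,1)$. For $l\in\mathcal I=\mathbb Z\cap[p_*N/2,N]$ let $P_l=Z(f[\kappa_1,l])$. Let $\hat n$ be the smallest maximiser of $|P_l|$ over $\mathcal I$, and define
\[
E_\nu=\big\{|P_{\hat n}|\ge\tfrac14,\ \ \nu\le\hat n<\nu+d\big\}.
\]

For $l,l'\in\mathcal I$ the function $f[\kappa_1,l]-\hat\kappa_1(\eps^2(l'-l))f_{l'}$ satisfies the hypotheses of Lemma \ref{lem:null} with $w=\one_{n=l'}$. This follows from \eqref{eq:Aformula} and \eqref{eq:fnu}: after $e^{i\xi}$ is replaced by $1$, the mirror integral of $f[\kappa_1,l]$ oscillates at frequency $\eps^2(l+l')\ge p_*m$, and two integrations by parts bound it by $Cm^{-2}$.

Apply Markov's inequality, a union bound, and Hoeffding's inequality for $n$. Outside an event $\mathcal B$ of probability at most $C_kN^2\eps^{k/2}+e^{-cN}$,
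\begin{equation}\label{eq:period}
n\in\mathcal I\qquad\text{and}\qquad\big|P_l-\hat\kappa_1(\eps^2(n-l))Z_n\big|\le\eps^{3/4}\quad\text{for all }l\in\mathcal I .
\end{equation}
Since $\eps\le N^{-\delta/4}$, a large $k$ makes this probability at most $CN^{-10}$.

On $E\setminus\mathcal B$, \eqref{eq:period} gives $|Z_n|\ge\frac15$. Together with $|P_{\hat n}|\ge|P_n|$ it also gives
\[
\big(1-|\hat\kappa_1(\eps^2(n-\hat n))|\big)|Z_n|\le2\eps^{3/4}.
\]
Hence $\eps^2|n-\hat n|\le C\eps^{3/8}\le\eps^{1/3}$, that is, $|n-\hat n|\le d$. So $w_\nu=1$ on $E_\nu\setminus\mathcal B$, which proves the second bound in \eqref{eq:readout}.

On $E^c\setminus\mathcal B$ we have $|Z_n|<\frac12$. By Lemma \ref{lem:known} this has probability at most
\[
4\sum_{l\in\mathcal I}\big\|(|Z_l|-1)\one_{n=l}F\big\|^2\le C\,\bE R^2\le C\eps^2.\qedhere
\]
\end{proof}

\begin{theorem}[Demodulation]\label{thm:demod}
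Define the unimodular function $\hat u_s$ of the aggregate record by $\hat u_s=\sgn Z_\nu$ on $E_\nu$ and $\hat u_s=1$ on $E^c$. Then
\begin{equation}\label{eq:demod}
\|u_s\Phi-\hat u_s\Phi\|\le C\eps,\qquad\|e^{-igs}u_s^2\Phi-\hat u_s^2\Phi\|\le C\eps .
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be dressed and $F'=e^{-i\beta_F(s)}u_sF$. Split $F'-\hat u_sF$ over the disjoint events $E^c$ and $E_\nu$, and insert $1=w_\nu+(1-w_\nu)$ on $E_\nu$. By \eqref{eq:readout} for $F$ and $F'$, and by Lemma \ref{lem:known},
\[
\|F'-\hat u_sF\|^2\le C\eps^2+C\sum_{\nu\in\Lambda}\bE[w_\nu R^2]\le C\eps^2 .
\]
Taking $F=\Phi$ gives the first bound. Taking $F=u_s\Phi$, for which $\beta_F(s)=gs$, and then using the first bound gives the second.
\end{proof}

\begin{remark}[The two-body phase]
The factor $e^{-igs}$ in \eqref{eq:demod} is exactly the one in \eqref{eq:peel}. For $g\ge1$ the direct interaction of two atoms is not small, but it is absorbed when the phase operator is replaced by its measured value.
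\end{remark}

\section{The upper bounds}\label{sec:upper}

\subsection{The demodulated reference filters}

Take $M=N-1$, so that $\hat u_r$ is built from $\sum_{k\ne1}Y_k$ for $r\ge\tau$. For $r<\tau$ put $\hat u_r=\bE u_r$. Let $\phi_1$ be the normalisation of the nonzero vector
\begin{equation}\label{eq:phi}
\tilde\phi_1=\Big(a+\int_0^t\varphi(r)\hat u_r\,dY_1(r)\Big)|0\rangle+\varphi(t)\hat u_t\,|1\rangle .
\end{equation}
Define $\phi_j$ in the same way for every $j$, and $q_j$ by \eqref{eq:Nex}.

\begin{proposition}[Excitations]\label{prop:Xupper}
For every $j$, $\E\langle\Psi_t,q_j\Psi_t\rangle\le C\eps^2$.
\end{proposition}

\begin{proof}
Let $\tilde\chi\in\hh\otimes\kk^{\otimes M}$ be the vector $r\mapsto\varphi(r)\hat u_r\Phi$. For each value of the records it equals $\tilde\phi_1\otimes\Phi(Y_2,\dots,Y_N)$, so $q_1\tilde\chi=0$. By \eqref{eq:peel},
\[
\E\langle\Psi_t,q_1\Psi_t\rangle=\|q_1\chi_t\|^2\le\|\chi_t-\tilde\chi\|^2=\int|\varphi(r)|^2\,\|u_r\Phi-\hat u_r\Phi\|^2\,d\mu(r).
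\]
The range $r\ge\tau$ contributes at most $C\eps^2$ by \eqref{eq:demod}. The integrand vanishes at $r=0$. For $0<r<\tau$ it is at most the variance of $g\sum_jx_j\wedge r$, hence at most $g^2N\tau^2$. This range contributes at most $g^2N\tau^3=\eps^2$.
\end{proof}

\subsection{The entropy}

\begin{proposition}[Entropy]\label{prop:Supper}
For every set $V$ of atoms, $\E S_t(V)\le Cm$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the conditioning.} Let $\rho$ be the reduced state of $\Phi_N$ on $\kk^{\otimes V}$. By concavity, conditioning on the records of $V^c$ does not increase its entropy on average. The conditioned vector is pure, so the two sides have equal entropy. Conditioning on the records of $V$ and using concavity on the other side gives $\E S_t(V)\le S(\rho)$.

The phases in $\Phi_N$ that involve only atoms of $V$ form a unitary on $\hh^{\otimes V}$. So $\rho$ has the same entropy as
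\[
\bE\,\big(|\varphi e^{-i\vartheta}\rangle\langle\varphi e^{-i\vartheta}|\big)^{\otimes V},\qquad\vartheta(r)=g\sum_{j\notin V}\big(x_j\wedge r-\bE[x_j\wedge r]\big).
\]
On $(0,t)$ we have $\bE\vartheta'(r)^2\le g^2N$ and $\bE|\vartheta'(r)-\vartheta'(r')|^2\le g^2N|r-r'|$.

\emph{Step 2: coding the phase.} Divide $[0,t]$ into $\lceil m\rceil$ intervals of equal length $\tau'\asymp\tau$, and let $k_i=\lfloor\vartheta(i\tau')/\eps\rfloor$. Then $k_0=0$, and \eqref{eq:scales} gives
\[
\bE k_1^2\le Cm,\qquad\bE(k_{i+1}-2k_i+k_{i-1})^2\le C\big(1+g^2N\tau'^3\eps^{-2}\big)\le C .
\]
An integer variable with second moment $v$ has entropy at most $C\log(2+v)$. Hence the sequence $k=(k_i)$ has entropy $H(k)\le Cm$.

Let $\hat\vartheta$ interpolate the values $\eps k_i$ linearly, and put $\varrho=\vartheta-\hat\vartheta$. At the grid points $|\varrho|\le\eps$. On each interval $\hat\vartheta'$ is within $\eps/\tau'$ of the average of $\vartheta'$. Therefore
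\begin{equation}\label{eq:resid}
\bE\varrho(r)^2\le C\eps^2\quad\text{for all }r,\qquad\tau^2\,\bE\varrho'(r)^2\le C\eps^2\quad\text{for almost all }r .
\end{equation}
Condition on $k$, remove $\hat\vartheta$ by a unitary, and average again. By (F4),
\[
S(\rho)\le Cm+S(\tilde\rho),\qquad\tilde\rho=\bE\,\big(|v\rangle\langle v|\big)^{\otimes V},\quad v=\varphi e^{-i\varrho}.
\]

\emph{Step 3: the residual.} Let $\hh_{-1}=\C\varphi$. For $j\ge0$ let $\hh_j$ consist of the products of $\varphi$ with functions that are constant on each of $2^j\lceil m\rceil$ equal subintervals of $(0,t)$ and arbitrary at $0$ and $t$. These spaces increase and have dense union. By \eqref{eq:resid} and the Poincar\'e inequality on each subinterval,
\[
\bE\operatorname{dist}(v,\hh_{j-1})^2\le C4^{-j}\eps^2\qquad(j\ge0).
\]
Choose an orthonormal basis of $\hh$ adapted to these spaces. The block $\hh_j\ominus\hh_{j-1}$ contains at most $C2^jm$ modes. Their total mean occupation in $\tilde\rho$ is at most $CN4^{-j}\eps^2=C4^{-j}m$.

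The state $\tilde\rho$ lives on the symmetric subspace. Its entropy is therefore at most the sum of the Shannon entropies of the occupation numbers. The mode $\varphi$ may be omitted, since its occupation is determined by the others. A nonnegative integer variable of mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x\le Cx^{2/3}$. H\"older's inequality in each block gives
\[
S(\tilde\rho)\le C\sum_{j\ge0}(2^jm)^{1/3}(4^{-j}m)^{2/3}\le Cm .\qedhere
\]
\end{proof}

\section{Pair correlations and the lower bounds}\label{sec:lower}

\subsection{A common minorant}

At time $t$ measure every $\nn_j$, with result $z_j\in\{0,1\}$. Let $o_j$ be $z_j$ flipped independently with probability $\frac14$. Thus $o_j$ is the outcome of the measurement with effects $\frac14+\frac12|o_j\rangle\langle o_j|$. For a string $o$ of outcomes, $\Pi_o$ denotes the product of the corresponding effects. Mutual information is denoted by $I$.

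\begin{lemma}[Mutual information]\label{lem:minorant}
For every $V$, $\ I(o_V:o_{V^c}\mid Y)\le\min\{\E S_t(V),\,3\,\E\X_t\}$.
\end{lemma}

\begin{proof}
The first bound is (F4). For the second, fix the records and any unit vectors $\phi_j$, with projections $q_j$ as in \eqref{eq:Nex}. Let $\mathsf P$ be the law of $o$ in $\Psi_t$, and $\mathsf Q$ its law in $\bigotimes_j\phi_j$. Put $f(o)=\|\Pi_o^{1/2}\Psi_t\|/\mathsf Q(o)^{1/2}$. Since $\mathsf Q$ is a product measure, the mutual information is at most the relative entropy of $\mathsf P$ with respect to $\mathsf Q$, which is $\operatorname{Ent}_{\mathsf Q}(f^2)$.

The function $f_j(o)=\|\Pi_o^{1/2}(1-q_j)\Psi_t\|/\mathsf Q(o)^{1/2}$ does not depend on $o_j$. Hence
\[
\int\operatorname{Var}_j(f)\,d\mathsf Q\le\int|f-f_j|^2d\mathsf Q\le\sum_o\|\Pi_o^{1/2}q_j\Psi_t\|^2=\|q_j\Psi_t\|^2 .
\]
Apply (F3) and minimise over the $\phi_j$.
\end{proof}

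\subsection{Negative correlation in one window}

For the rest of this section $M=N-2$ and $K\subseteq\{3,\dots,N\}$. Put $Y'=(Y_3,\dots,Y_N)$ and $\mathscr G=\sigma(Y',o_K)$. An event $G\in\mathscr G$ is represented on $\kk^{\otimes M}$ by the operator
\[
T_G=\sum_{o_K}\one_G(Y',o_K)\,\Pi_{o_K} .
\]
It satisfies $0\le T_G\le1$ and commutes with functions of $Y'$. No constant below depends on $K$ or $G$.

\begin{lemma}[Anticorrelated records]\label{lem:anti}
Suppose $\langle\Phi,T_G\Phi\rangle\ge\frac14$. For each $s\in[\tau,t]$ there is a real function $v$, supported in $[s-\tau,s]$ and depending on $Y'$, such that $\|v\|_2\le C$ and
\[
\E\big[\one_G\,\one_{z_1=z_2=0}\,Y_1(v)Y_2(v)\big]\le-\frac cN .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the test function.} Fix a real nonzero $\kappa_*\in C_c^\infty(0,1)$ whose moments of orders $0,1,2,3$ vanish. For $\lambda\in(0,1)$ let $\kappa(y)=\lambda^{-1}\kappa_*(y/\lambda)$. Since $y\vee y'=y+y'-y\wedge y'$,
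\begin{equation}\label{eq:twist}
\iint\kappa(y)\kappa(y')\,(y\vee y')\,dy\,dy'=-\lambda c_*,\qquad c_*=\int_0^1\Big(\int_0^y\kappa_*\Big)^2dy>0 .
\end{equation}
Until $\lambda$ is chosen, $C$ is independent of $\lambda$. The symbol $o(\cdot)$ refers to $m\to\infty$ at fixed $\lambda$, uniformly in the range of Assumption \ref{ass}.

For $\nu\in\Lambda$ let $k_\nu=f[\kappa^\nu,\nu]$. Put $\alpha=e^{i\pi/4}\hat u_s$ and
\[
v=\sqrt\tau\sum_{\nu\in\Lambda}\one_{E_\nu}\big(\bar\alpha k_\nu+\alpha\bar k_\nu\big).
\]
This function is real, and $\|v\|_2\le C_\lambda$.

\emph{Step 2: integrating out $Y_1$ and $Y_2$.} Define the symmetric bilinear form
\[
\cA(f,f')=\iint f(r)f'(r')\varphi(r)\varphi(r')\,e^{-ig\,r\wedge r'}u_ru_{r'}\,dr\,dr' .
\]
For one record, a real $v$, and constants $\sigma,\sigma'$,
\[
\int Y(v)\,\overline{(\sigma+Y(f))}\,(\sigma'+Y(f'))\,d\W=\bar\sigma\int vf'+\sigma'\,\overline{\int vf}.
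\]
Fix $Y'$ and apply this identity in $Y_1$ and in $Y_2$ to the $|00\rangle$ component of $\chi_t$, whose kernels are given by \eqref{eq:peel}. Integrating over $Y'$, we obtain
\begin{equation}\label{eq:twoterms}
\E\big[\one_G\one_{z_1=z_2=0}Y_1(v)Y_2(v)\big]=2a^2\tau\Big(\langle X_1,T_GX_1\rangle+\operatorname{Re}\langle\Phi,T_GX_2\rangle\Big),
\end{equation}
where
\begin{align*}
X_1&=\sum_\nu\one_{E_\nu}\big(\bar\alpha\,\cA(k_\nu)\Phi+\alpha\,\cA(\bar k_\nu)\Phi\big),\\
X_2&=\sum_\nu\one_{E_\nu}\big(\bar\alpha^2\cA(k_\nu,k_\nu)\Phi+2\cA(k_\nu,\bar k_\nu)\Phi+\alpha^2\cA(\bar k_\nu,\bar k_\nu)\Phi\big).
\end{align*}

\emph{Step 3: localisation.} Suppose each $F_\nu$, $\nu\in\Lambda$, is an integral of dressed vectors against a measure of total variation at most $C_\lambda$. Suppose also that $w_\nu|F_\nu|\le R'|\Phi|$, with $R'$ independent of $\nu$. Then \eqref{eq:readout} and $\sum w_\nu\le5$ give
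\begin{equation}\label{eq:localise}
\Big\|\sum_\nu\one_{E_\nu}F_\nu\Big\|\le\Big(\sum_\nu\|w_\nu F_\nu\|^2\Big)^{1/2}+C_\lambda N^{-4}\le\sqrt5\,\|R'\|_{(2)}+o(\eps^2).
\end{equation}
By Lemma \ref{lem:profile}, on $\{w_\nu=1\}$ we have $|\cA(k_\nu)|+|\cA(\bar k_\nu)|\le R_\lambda$, where $R_\lambda$ is the right side in that lemma. The profile $\kappa$ is supported in $(0,\lambda)$, and its $L^1$ norm does not depend on $\lambda$. So \eqref{eq:xi} gives
\[
\|R_\lambda\|_{(4)}\le\big(C\lambda^{3/2}+o(1)\big)\eps .
\]
Applying \eqref{eq:localise} to the two parts of $X_1$, we get
\begin{equation}\label{eq:X1}
\|X_1\|^2\le\big(C\lambda^3+o(1)\big)\eps^2 .
\end{equation}

\emph{Step 4: the twisting term.} In the window,
\[
e^{-ig\,r\wedge r'}=e^{-igs}\big(1+i\eps^2(y\vee y')+O(\eps^4)\big).
\]
Insert this in the three forms occurring in $X_2$, and work on $\{w_\nu=1\}$. The term $1$ factorises and contributes at most $R_\lambda^2$ to each.

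In the term $i\eps^2(y\vee y')$ the integrands are those of \eqref{eq:Aformula}. Replace $\kappa^\nu$ by $\kappa$, and $e^{i\eps^2(n-\nu)y+i\xi}$ by $1$, in both variables. The error is at most $C_\lambda\eps^2(m^{-1}+\eps^{1/3}+R)$. For $\cA(k_\nu,k_\nu)$ the remaining integral is \eqref{eq:twist}. The other two contain a factor $\omega_\nu$, and one integration by parts bounds them by $C_\lambda/m$. Hence
\[
\big|\cA(k_\nu,k_\nu)+i\lambda c_*\eps^2e^{-igs}u_s^2\big|+|\cA(k_\nu,\bar k_\nu)|+|\cA(\bar k_\nu,\bar k_\nu)|\le3R_\lambda^2+C_\lambda\eps^2\big(m^{-1}+\eps^{1/3}+R\big).
\]
By \eqref{eq:localise}, $X_2$ is within $(C\lambda^3+o(1))\eps^2$ of $-i\lambda c_*\eps^2\bar\alpha^2\one_E\,e^{-igs}u_s^2\Phi$. Now use $\bar\alpha^2=-i\,\overline{\hat u_s}^{\,2}$, the first bound in \eqref{eq:readout}, and the second bound in \eqref{eq:demod}. They give
\begin{equation}\label{eq:X2}
\|X_2+\lambda c_*\eps^2\Phi\|\le\big(C\lambda^3+o(1)\big)\eps^2 .
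\end{equation}

Since $\tau\eps^2=1/N$, \eqref{eq:X1} and \eqref{eq:X2} bound \eqref{eq:twoterms} above by
\[
\frac{2a^2}N\Big(-\frac{\lambda c_*}4+C\lambda^3+o(1)\Big).
\]
Choose $\lambda$ small, and then $J_0$ large.
\end{proof}

\subsection{Pair correlations survive further measurements}

\begin{proposition}[Conditional covariance]\label{prop:cov}
For every $K\subseteq\{3,\dots,N\}$,
\[
\E\big[\Cov(z_1,z_2\mid Y,o_K)^2\big]\ge\frac{cm}{N^2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a determinant.} Condition on $\mathscr G$. Let $\pi_{z_1z_2}(Y_1,Y_2)$ be the conditional density of $(z_1,z_2,Y_1,Y_2)$ with respect to counting measure times Wiener measure, and let $\pi=\sum\pi_{z_1z_2}$. Integrals in this proof are over $(Y_1,Y_2)$ under $\W$.

By Lemma \ref{lem:exact}, a component of $\chi_t$ with $z_j=1$ does not depend on $Y_j$. Together with the symmetry of $\Phi_N$, this shows that $\pi_{11}$ is a constant, and that $\pi_{01}=\theta(Y_1)$ and $\pi_{10}=\theta(Y_2)$ for one function $\theta$. Thus
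\begin{equation}\label{eq:det}
\Cov(z_1,z_2\mid Y,o_K)=\frac{\mathcal D}{\pi^2},\qquad\mathcal D=\pi_{11}\pi_{00}-\theta(Y_1)\theta(Y_2).
\end{equation}

\emph{Step 2: a good event.} Let $G=\{\pi_{11}\ge p_*^2/2\}\in\mathscr G$. Then $\PP(G^c,\ z_1=z_2=1)\le p_*^2/2$. The $|11\rangle$ component of $\chi_t$ is $\varphi(t)^2e^{-igt}u_t^2\Phi$, of squared norm $p_*^2$. Hence $\|T_G^{1/2}u_t^2\Phi\|^2\ge\frac12$. The function $\hat u_t$ is unimodular and commutes with $T_G$, so \eqref{eq:demod} gives
\[
\|T_G^{1/2}\Phi\|=\|T_G^{1/2}\hat u_t^2\Phi\|\ge2^{-1/2}-C\eps\ge\tfrac12 .
\]
Lemma \ref{lem:anti} therefore applies to $G$.

\emph{Step 3: testing the determinant.} Let $v_i$ be the function of Lemma \ref{lem:anti} for $s=i\tau$, $1\le i\le\lfloor tm\rfloor$. Put $W=\sum_iY_1(v_i)Y_2(v_i)$. Then
\begin{equation}\label{eq:neg}
\E\Big[\one_G\int\pi_{00}W\Big]\le-\frac{cm}N .
\end{equation}
The integral $\int\theta(Y_1)\theta(Y_2)W$ is a sum of squares, so $\int\mathcal DW\le\pi_{11}\int\pi_{00}W$. On $G$ it follows that
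\begin{equation}\label{eq:CS}
-\int\pi_{00}W\le\frac2{p_*^2}\Big|\int\mathcal DW\Big|\le\frac2{p_*^2}\Big(\int\frac{\mathcal D^2}{\pi^3}\Big)^{1/2}\Big(\int\pi^3W^2\Big)^{1/2}.
\end{equation}
The density $\pi$ is a sum of squares of functionals of chaos order at most two, and $\int\pi=1$. By (F2), $\|\pi\|_{L^6}\le121$. The $v_i$ have disjoint supports, so (F2) also gives $\|W\|_{L^4}^2\le9\sum_i\|v_i\|_2^4\le Cm$. Hence $\int\pi^3W^2\le Cm$.

By \eqref{eq:det}, $\int\mathcal D^2/\pi^3$ is the conditional expectation of the squared covariance given $\mathscr G$. Combining \eqref{eq:neg}, \eqref{eq:CS} and Jensen's inequality,
\[
\frac{cm}N\le C\sqrt m\;\Big(\E\big[\Cov(z_1,z_2\mid Y,o_K)^2\big]\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{The square-root law}\label{sec:main}

\begin{theorem}[Square-root law]\label{thm:main}
Consider the homodyne filter \eqref{eq:linear} for the model \eqref{eq:model} with $ab\ne0$. Fix $t>0$ and $\delta\in(0,1)$. There are $c,C,J_0>0$, depending only on $t,\delta,h,a,b$, such that the following holds whenever $J_0/N\le g\le N^{1-\delta}$.
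\begin{enumerate}
\item[(a)] The minimal excitation number satisfies
\[
c\sqrt{gN}\le\E\,\X_t\le C\sqrt{gN}.
\]
The upper bound is achieved by the vectors $\phi_j$ of \eqref{eq:phi}, and $\phi_j$ depends only on $Y_j$ and $\sum_kY_k$.
\item[(b)] For every set $V$ of atoms,
\[
c\,\frac{|V|\,(N-|V|)}{N^2}\,\sqrt{gN}\le\E\,S_t(V)\le C\sqrt{gN}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A global phase makes $a>0$, so Assumption \ref{ass} holds. Since $N\eps^2=m$, the upper bounds are Propositions \ref{prop:Xupper} and \ref{prop:Supper}.

For the lower bounds, the chain rule gives
\[
I(o_V:o_{V^c}\mid Y)=\sum_{i\in V}\sum_{j\notin V}I(o_i:o_j\mid Y,o_{K_{ij}}),\qquad K_{ij}=\{k\in V:k<i\}\cup\{k\notin V:k<j\}.
\]
By Pinsker's inequality, the mutual information of two bits is at least eight times their squared covariance. The conditional covariance of $o_i,o_j$ is a quarter of that of $z_i,z_j$. By permutation invariance and Proposition \ref{prop:cov}, each term is therefore at least $cm/N^2$. Lemma \ref{lem:minorant} now gives the lower bound in (b). With $|V|=\lfloor N/2\rfloor$ it gives the one in (a).
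\end{proof}

\begin{corollary}[Product form of the marginals]\label{cor:product}
Under the hypotheses of Theorem \ref{thm:main}, for every set $V$ of atoms,
\[
\E\,\Big\|\Gamma^{(V)}_t-\bigotimes_{j\in V}|\phi_j\rangle\langle\phi_j|\Big\|_1\le C\,|V|^{1/2}\Big(\frac gN\Big)^{1/4}.
\]
\end{corollary}

\begin{proof}
Combine $1-\prod_{j\in V}(1-q_j)\le\sum_{j\in V}q_j$ with \eqref{eq:fvdg}, Proposition \ref{prop:Xupper} and Jensen's inequality.
\end{proof}

\begin{remark}[Comparison of detection schemes]
Proposition \ref{prop:Supper} bounds the entanglement of atoms and emitted fields before any detection. The same bound therefore holds for every scheme that measures the fields one by one and leaves the atoms in a pure state. For balanced cuts, Theorem \ref{thm:main} shows that homodyne detection is within a constant factor of the most entangling such scheme. Photon counting gives at most $\log(N+1)$, by Proposition \ref{prop:why}.
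\end{remark}

\section{Status and further directions}\label{sec:status}

\subsection{Where the hypotheses are used}

The diagonal Hamiltonian and the lowering operator give Lemma \ref{lem:exact}, on which all the arguments rest. The condition $ab\ne0$ puts the phase into the mean of the aggregate record. The bound $g\ge J_0/N$ separates the carrier from its mirror image. The bound $g\le N^{1-\delta}$ makes $\eps$ polynomially small, which the union bound in Proposition \ref{prop:readout} needs. The constants are not uniform in $t$. No positive lower bound can hold for all times, since every atom eventually decays.

\subsection{Open questions}

\emph{The endpoint.} The exponents in Theorem \ref{thm:main} tend to one as $g$ approaches $N$. This suggests a volume law, and the loss of product structure, for $g$ of order $N$ and larger. We prove neither.

\emph{The constants.} We do not know whether $\E S_t/\sqrt{gN}$ and $\E\X_t/\sqrt{gN}$ converge when $N^{-1}\ll g\ll N$.

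\emph{Other models.} The balance that selects $\tau=(gN)^{-1/2}$ uses only the Brownian roughness of the empirical field, which is present for general data \cite{Kar}. With a transverse drive or a non-diagonal interaction, however, the mean-field flow may have instabilities whose rates grow with $gN$. Whether the square-root law survives them is open.

\end{document}
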